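# Which Competitive Markets Admit a Stable Data Exchange?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Song, Ray Chaudhury and Mehta proved that competing firms with monotone continuous predictors have a core-stable data exchange when all customers choose a most accurate firm. We extend this theorem to arbitrary markets and prove a converse. The governing quantity is the *spread* $\kappa$, the largest ratio between two positive market shares. Every market has a $\beta$-core for all $\beta>\kappa$, and an exact core if $\kappa=1$, with no assumption on the predictors. The factor $\kappa$ is optimal for every graded logit demand rule. Among all anonymous competitive demand rules, an exact core is guaranteed if and only if customers are fully rational with respect to some grading of accuracy. A constant-factor core is guaranteed if and only if $\kappa$ is finite. For partially rational markets with $n$ heterogeneous firms, the optimal factor is $(1+o(1))\sqrt n$. Finally, finding a $\beta$-core of a fully rational market takes $2^{\Theta(n/\beta)}$ queries, up to polynomial factors.

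## 1 Introduction

A firm that trades data with a rival improves both its own predictions and those it competes against. Whether the arrangement survives depends on how customers turn accuracy into market share.

**Stability and the shape of demand.** Tang, Song, Ray Chaudhury and Mehta [1] examine two kinds of customers. *Fully rational* customers choose only the most accurate firms. The main theorem of [1] states that a core then exists for all monotone continuous predictors. *Partially rational* customers follow a logit-style rule. There the core can be empty, and [1] determines the best approximation for identical, symmetric predictors. These two cases leave a general question open:

> *Which property of demand guarantees a stable exchange, and how much stability remains when that property holds only approximately?*

### 1.1 Our Contributions

**Spread.** Call a firm *active* if its share is positive. The spread is the largest ratio between the shares of two active firms. It equals one under full rationality and is infinite under partial rationality.

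**Our findings.**

- **Existence (Theorem 1).** Every market of spread at most $\kappa$ has a $\beta$-core for each $\beta>\kappa$, and an exact core if $\kappa=1$. This contains the main theorem of [1] and removes its continuity and monotonicity assumptions. It also gives exact cores when customers favor certain brands or ignore small differences in accuracy.

- **Characterization (Theorem 2).** For every anonymous competitive demand rule, the best guaranteed factor lies between $\kappa^{1/12}/10$ and $\kappa$. It equals one exactly for the graded fully rational rules. It equals $\kappa$ for all graded logit rules, a class containing both models of [1]. We do not claim that the exponent $1/12$ is optimal.

- **Partial rationality (Theorem 3).** A $(\sqrt n+1)$-core exists for arbitrary monotone continuous predictors. For infinitely many $n$, this is within an additive $3/2$ of optimal. The symmetric threshold of [1] is below $2$, so heterogeneity changes the order of magnitude.

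- **Computation (Theorem 4).** A $\beta$-core of a fully rational market can be found with $O(n^22^{n/\beta})$ queries, and exponential dependence on $n/\beta$ is necessary. The hardness result of [1] concerns one optimization program that produces a core. Our lower bound applies to finding any core.

### 1.2 Further Related Work

**Data sharing.** Tsoy and Konstantinov [2] study stable data-sharing coalitions in oligopolies. Colin-Mourre, Garrido-Lucero and Loiseau [3] design Pareto-optimal, strategyproof contracts between competitors. Akrami and Ray Chaudhury [4] study the complexity of reciprocal, core-stable exchange without market-share externalities.

**Coalition formation.** Our stability notion is Aumann's $\alpha$-core [5]. The greedy construction in Theorem 1 goes back to Farrell and Scotchmer [6], and [1, Appendix C] uses it for coalitions that redistribute revenue equally. We observe that bounded spread makes it work without transfers. Pycia [7] and Gallo and Inarra [8] characterize sharing rules that guarantee stable partitions. In their models a coalition's payoffs are fixed by the rule, whereas our firms choose their accuracies and affect outsiders. Theorem 3 reduces to a theorem of Bachrach et al. [9], from whom we also borrow the use of projective planes. Graded logit rules are modeled on the representation of Luce's choice axiom in [10].

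## 2 Preliminaries

Let $N=\{1,\dots,n\}$. An *exchange* is a matrix $x\in[0,1]^{N\times N}$, where firm $i$ receives the fraction $x_{ij}$ of firm $j$'s data. A *market* is any map from exchanges to shares $u_i(x)\ge0$ that sum to one.

A *deviation* $(S,y)$ is a nonempty set $S$ together with an exchange $y$ inside $S$. A *response* is an exchange $z$ inside $N\setminus S$. No data passes between the two sides. The deviation guarantees member $i$ the share
$$\underline u_i(S,y)=\inf_z u_i(y,z).$$

**Definition 1 ($\beta$-core).** For $\beta\ge1$, a deviation *$\beta$-blocks* $x$ if $\underline u_i(S,y)>\beta u_i(x)$ for all $i\in S$. An exchange that is not $\beta$-blocked is a *$\beta$-core*. A *core* is a $1$-core.

Shares usually depend on accuracies $p_i=P_i(x_i)\ge0$, where $P_i$ is the *predictor* of firm $i$ and $x_i$ is row $i$ of $x$.

**Definition 2 (Demand rule).** An anonymous competitive demand rule, or simply a *rule*, assigns shares to every finite profile of accuracies so that:

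- **(D1)** permuting the accuracies permutes the shares;
- **(D2)** raising one firm's accuracy raises no other firm's share;
- **(D3)** if some accuracy is positive, a firm of accuracy zero has share zero, and deleting it changes no other share.

Under a rule and monotone predictors, the worst response is full exchange among the outsiders. Definition 1 then coincides with the definition in [1].

The *spread* $\kappa(D)$ of a rule $D$ is the supremum of $u_i/u_j$ over all profiles and all active $i,j$. Its *stability factor* $\beta(D)$ is the infimum of those $\beta\ge1$ for which a $\beta$-core exists for every $n$ and all monotone continuous predictors. Either quantity may be infinite.

**Definition 3 (Graded rules).** Partition $(0,\infty)$ into intervals called *grades*, and let $g>0$ be nondecreasing on each grade. Under the *graded logit rule*, the firms in the highest occupied grade divide the market in proportion to $g(p_i)$. If all accuracies are zero, shares are equal. The rule is *graded fully rational* if $g$ is constant.

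Singleton grades give the fully rational market of [1]. A single grade, with $g$ continuous and strictly increasing on $[0,\infty)$ and $g(0)=0$, gives its partially rational market.

We use two facts about every rule.

- **(F1)** Deleting firms, while keeping one of positive accuracy, lowers no remaining share. To see this, lower the deleted firms' accuracies to zero and apply (D2) and (D3). If the deleted firms were inactive, nothing changes, because the remaining shares already sum to one.
- **(F2)** If $p_i\ge p_j$, then $u_i\ge u_j$. Indeed, lowering $p_i$ to $p_j$ weakly raises all other shares, hence weakly lowers $u_i$, and it makes $u_i=u_j$.

A *share vector* $v_1\ge v_2\ge\cdots$ lists the shares at some profile of positive accuracies, padded with zeros. By (D1) and (D3), the sorted shares at any profile form a share vector.

## 3 Beyond the Fully Rational Market

We first define spread for markets that need not come from a rule.

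**Definition 4 (Spread of a market).** A market has *spread at most $\kappa$*, where $\kappa\ge1$, if there are weights $\lambda_i>0$ such that
$$\frac{u_i(x)}{\lambda_i}\le\kappa\,\frac{u_j(x)}{\lambda_j}\qquad\text{for all }x,i,j\text{ with }u_j(x)>0 .$$

**Example 1.** The following markets have spread one for arbitrary predictors, including discontinuous predictors and those harmed by extra data:

- the fully rational market, with ties split equally or in proportion to fixed brand weights;
- customers split equally among all firms within $\varepsilon$ of the best accuracy;
- firms solve several tasks, and customers split equally among the Pareto-undominated firms.

**Theorem 1.** *A market of spread at most $\kappa$ has a $\beta$-core for every $\beta>\kappa$. A market of spread one has a core.*

**Theorem 2.** *Let $D$ be a rule.*

*(a) The following are equivalent: a core exists for all $n$ and all predictors; a core exists for all $n$ and all monotone continuous predictors; $\beta(D)=1$; $\kappa(D)=1$; $D$ is graded fully rational.*

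*(b) We have $\kappa(D)^{1/12}/10\le\beta(D)\le\kappa(D)$. In particular, $\beta(D)$ is finite if and only if $\kappa(D)$ is.*

*(c) If $D$ is a graded logit rule, then $\beta(D)=\kappa(D)$.*

The intuition for Theorem 1 is that all members of a blocking coalition must be active. Their guarantees therefore agree up to a factor $\kappa$, and a single number measures the coalition's strength. We let the strongest coalitions form first.

**Construction of the core.**

*Proof of Theorem 1.* Define $\gamma(S,y)=\min_{i\in S}\underline u_i(S,y)/\lambda_i$. Suppose $\gamma(S,y)>0$, and let $j$ attain the minimum. Then $j$ is active under every response. Taking infima in Definition 4 gives
$$\underline u_i(S,y)\le\kappa\lambda_i\gamma(S,y)\qquad(i\in S).\tag{1}$$

Start with $R_1=N$. While $R_t\neq\emptyset$, let $G_t$ be the supremum of $\gamma(S,y)$ over deviations with $S\subseteq R_t$. Choose such a deviation with $\gamma(S_t,y_t)\ge(\kappa/\beta)G_t$, and set $R_{t+1}=R_t\setminus S_t$.

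This choice is possible when $\beta>\kappa$, since $G_t$ is finite. It is also possible when $\beta=\kappa=1$. In that case the active set determines the shares, so $\gamma$ takes finitely many values.

Let $x$ perform $y_t$ inside each $S_t$ and share nothing between different sets. The other blocks form a response to $(S_t,y_t)$, so $u_i(x)\ge\lambda_i\gamma(S_t,y_t)$ for $i\in S_t$.

Suppose $(S,y)$ $\beta$-blocks $x$. Then $\gamma(S,y)>0$. Take the first $t$ with $S\cap S_t\ne\emptyset$, and let $i\in S\cap S_t$. Since $S\subseteq R_t$, inequality (1) gives
$$\underline u_i(S,y)\le\kappa\lambda_iG_t\le\beta\lambda_i\gamma(S_t,y_t)\le\beta u_i(x),$$
a contradiction. ∎

**Markets from intersecting families.** All our lower bounds use one construction. Let $\mathcal F$ be a family of pairwise intersecting subsets of $N$, each of size at least two. For $B>0$, set
$$P_i(x_i)=B\max_{S\in\mathcal F:\ i\in S}\ \min_{j\in S\setminus\{i\}}x_{ij},\tag{2}$$
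where an empty maximum is zero. These predictors are monotone and continuous.

**Lemma 1.** *Each $S\in\mathcal F$ can give its members any accuracies in $[0,B]$, while all outsiders have accuracy zero under every response.*

*Proof.* To obtain accuracies $p_i$, put $y_{ij}=p_i/B$ for $i,j\in S$. Any set of $\mathcal F$ containing an outsider also contains a member of $S$, from whom that outsider receives nothing. ∎

Given a rule and a share vector $v$, let $\mathcal M(\mathcal F,v)$ be this market, with $B$ the largest accuracy in a profile producing $v$. Each $S\in\mathcal F$ has two useful deviations.

- It can *tie*, giving each member $1/|S|$.
- It can *copy $v$*, giving its members at least $v_1,\dots,v_{|S|}$ in any order it chooses. To do so, it adopts the $|S|$ highest accuracies of that profile, padded with zeros if needed. Fact (F1) gives the bound.

**Unequal shares destroy the exact core.**

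**Lemma 2.** *If $\kappa(D)>1$, then $\beta(D)>1$.*

*Proof.* Take a share vector $v$ with exactly $k$ positive entries, not all equal. Then $k\ge2$ and $kv_1>1$. Fix $1<\beta<\min\{kv_1,1+v_k\}$. Let $\mathcal F$ consist of all $k$-subsets of $2k-1$ firms.

Given an exchange in $\mathcal M(\mathcal F,v)$, order the firms so that $u_1\ge\dots\ge u_{2k-1}$, and let $S=\{k,\dots,2k-1\}$. If $\beta u_k<1/k$, then $S$ $\beta$-blocks by tying.

Otherwise the first $k$ firms hold at least $1/\beta$ in total. Hence $\beta u_j\le\beta-1<v_k$ for $j>k$, while $\beta u_k\le\beta/k<v_1$. Now $S$ $\beta$-blocks by copying $v$ with firm $k$ first. ∎

**Rules that favor several firms.**

**Lemma 3.** *Let $v$ be a share vector, $q$ a prime and $h\ge1$ an integer, with $v_h,v_{q+1}>0$. If*
$$\beta\Big(\frac1{v_h}+\frac1{h\,v_{q+1}}\Big)\le q,$$
*then some market with rule $D$ and monotone continuous predictors has no $\beta$-core.*

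*Proof.* Let $\mathcal F$ be the lines of the projective plane of order $q$. Each line has $q+1$ points. A uniformly random line contains a given point with probability $\pi=(q+1)/(q^2+q+1)<1/q$.

Fix an exchange in $\mathcal M(\mathcal F,v)$, and define
$$H=\{i:\beta u_i\ge v_h\},\qquad M=\{i:\beta u_i\ge v_{q+1}\}.$$
Then $|H|\le\beta/v_h$ and $|M|\le\beta/v_{q+1}$. By Markov's inequality, the probability that a random line meets $H$ or has at least $h$ points in $M$ is at most $\pi(|H|+|M|/h)\le\pi q<1$.

Choose a line for which neither happens, and let it copy $v$ with its points in $M$ placed first. Those points receive at least $v_h>\beta u_i$. Its other points receive at least $v_{q+1}>\beta u_i$. ∎

**Rules that favor a single firm.** Lemma 3 gives little for a rule that rewards only one leader. For that case we build a committee whose members can be replaced by departments. If an exchange concentrates the shares, one committee member can lead a large coalition of poor firms. If it disperses the shares, Lemma 3 limits the number of rich firms, and a small coalition avoids them all. The full proof is in Appendix A.

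**Lemma 4.** *If $\beta(D)<\beta<\infty$, then every share vector satisfies $\ell^2v_1v_\ell\le2^{16}\beta^6$ for all $\ell\ge1$.*

Appendix A also proves the following two lemmas, both by replicating firms.

**Lemma 5.** *If $\ell^2v_1v_\ell\le\Gamma$ for all share vectors and all $\ell$, where $\Gamma\ge1$, then $\kappa(D)\le72\Gamma^2$.*

**Lemma 6.** *If $\kappa(D)=1$, then $D$ is graded fully rational.*

*Proof of Theorem 2.* (a) Each condition implies the next: the first two implications are immediate, and the others are Lemmas 2 and 6. A graded fully rational rule has spread one, so Theorem 1 closes the cycle.

(b) Theorem 1 gives the upper bound. For each finite $\beta>\beta(D)$, Lemmas 4 and 5 give $\kappa(D)\le72\cdot2^{32}\beta^{12}\le(10\beta)^{12}$.

(c) Take $a\le b$ in one grade and put $r=g(b)/g(a)$. For a prime $q\ge h$, consider $h$ firms of accuracy $b$ and $q+1-h$ firms of accuracy $a$. With $Z=q+1+h(r-1)$, we have $v_h=r/Z$ and $v_{q+1}=1/Z$. Lemma 3 yields
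$$\beta(D)\ge\frac{q/Z}{1/r+1/h}.$$
Letting $q\to\infty$ and then $h\to\infty$ gives $\beta(D)\ge r$. The supremum of these ratios $r$ is $\kappa(D)$. ∎

## 4 Partially Rational Market

Here $u_i=g(p_i)/\sum_jg(p_j)$, with equal shares when the denominator vanishes. The function $g$ is continuous and strictly increasing, with $g(0)=0$. The spread is infinite, so by Theorem 2 the best factor must grow with $n$. Its rate of growth is the same for every $g$.

**Theorem 3.** *Fix any such $g$. Every partially rational market with $n$ monotone continuous predictors has a $(\sqrt n+1)$-core. If $n=q^2+q+1$ for a prime $q$, some such market has no $\beta$-core with $\beta\le\sqrt n-\frac12$. As $n\to\infty$, the optimal factor is $(1+o(1))\sqrt n$.*

We outline the upper bound, and give the proof in Appendix B. The largest total share that each coalition can guarantee defines a superadditive game. By [9], that game has a stabilizing payoff vector of total size at most $\sqrt n$. Firms may be unable to realize its proportions, because each accuracy has a floor and a ceiling. The floors cost an additive one in the factor. A firm held at its ceiling cannot gain enough to join a blocking coalition.

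## 5 Computation

We return to the fully rational market with monotone continuous predictors. A *query* evaluates one predictor at one data bundle. The task is to output the active set of some $\beta$-core.

**Theorem 4.** *Let $\beta\ge1$ be an integer. The task can be solved deterministically with $O(n^22^{n/\beta})$ queries. For odd $n$, every randomized algorithm that succeeds with probability at least $1/2$ needs at least $(2^{k-1}-1)/n$ queries in the worst case, where $k=\lfloor(n-1)/(2\beta)\rfloor$.*

Thus an exact core requires exponentially many queries, and polynomially many queries achieve the factor $\Theta(n/\log n)$ and no better.

**Block peeling.** Write $f_i(T)=P_i(\mathbf 1_T)$ and $\mu(T)=\min_{i\in T}f_i(T)$. As in [1], call a nonempty $T$ a *candidate* if
$$\mu(T)\ge P_i(\mathbf 0)\quad(i\in T),\qquad \mu(T)\ge f_j(N\setminus T)\quad(j\notin T).$$
By continuity, a candidate can bring all its members to accuracy exactly $\mu(T)$. Let $x^T$ be such an exchange, with the outsiders exchanging fully among themselves, and let $W(T)$ be its active set.

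The peeling heuristic of [1] starts at $T=N$ and repeatedly removes a member minimizing $f_i(T)$. We split $N$ into $\lceil n/\beta\rceil$ blocks of size at most $\beta$ and peel from every union of blocks. Among the candidates encountered, we return one minimizing $|W(T)|$, together with $\mu(T)$ and $W(T)$. If there is none, we return the null exchange and its active set. The analysis is in Appendix C.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 4

Since $\beta>\beta(D)$, every market with rule $D$ and monotone continuous predictors has a $\beta$-core. Suppose that $\ell^2v_1v_\ell>2^{16}\beta^6$.

**Step 1: Parameters.** Put $c=\ell v_\ell\in(0,1]$ and
$$h=\Big\lceil\frac{12\beta^2}{c}\Big\rceil,\qquad m=\Big\lfloor\frac\ell2\Big\rfloor,\qquad k=\Big\lfloor\frac m{8\beta^2}\Big\rfloor,\qquad d=\Big\lfloor\frac kh\Big\rfloor .$$
Since $h\le13\beta^2/c$, we have $\ell\ge\ell v_1>2^{12}\beta^4h$. It follows that
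$$m\ge\frac\ell3,\qquad k\ge\frac m{16\beta^2}\ge\frac\ell{48\beta^2}>64\beta^2h,\qquad d\ge\frac k{2h}\ge\frac m{32\beta^2h}.$$
Consequently,
$$\frac md<\frac k2,\qquad \frac\beta{v_1}<\frac{\ell}{2^{12}\beta^3h}<\frac k2,\qquad 1+h+m\le\ell.\tag{3}$$

**Step 2: The market.** Take a *committee* $K$ of $k$ firms and a *crowd* of $2m-1$ firms. Give each committee member $h$ *departments* of $d$ firms each. All these groups are disjoint. The family $\mathcal F$ has two kinds of sets.

- A *small set* is obtained from $K$ by replacing fewer than $h$ members, each by one of its own departments. Its size is at most $k+hd\le2k\le m/(4\beta^2)$.
- A *large set* consists of one $i\in K$, one firm from each of $i$'s departments, and $m$ crowd firms. Its size is at most $\ell$ by (3).

Two small sets meet in $K$, because $k>2h$. Two large sets meet in the crowd. For each $i\in K$, a small set contains either $i$ or a whole department of $i$, so it meets every large set. Hence $\mathcal F$ is intersecting.

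Let $u$ be the shares at a $\beta$-core of $\mathcal M(\mathcal F,v)$. Call firm $j$ *poor* if $\beta u_j<v_\ell$.

**Step 3: A blocking coalition.**

*Case I: fewer than $m$ firms are not poor.* The crowd contains at least $m$ poor firms. Fewer than $m/d$ committee members have a department with no poor firm. At most $\beta/v_1$ committee members have $\beta u_i\ge v_1$.

By (3), some $i\in K$ has neither property. So there is a large set consisting of $i$ and poor firms. It $\beta$-blocks by copying $v$ with $i$ first, since $i$ receives at least $v_1$ and the others at least $v_\ell$.

*Case II: at least $m$ firms are not poor.* Let $w$ be the share vector obtained by sorting $u$. Then
$$w_m\ge\frac c{\beta\ell}\ge\frac c{3\beta m}\ge\frac{4\beta}{hm}.$$
By Bertrand's postulate there is a prime $q$ with $m/2\le q\le m-1$. If $w_h\ge4\beta/m$, then
$$\beta\Big(\frac1{w_h}+\frac1{h\,w_{q+1}}\Big)\le\frac m4+\frac m4\le q.$$
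Lemma 3, applied to $w$, would then give a market with no $\beta$-core, which is impossible.

Hence fewer than $h$ firms have share at least $4\beta/m$. Call them *rich*. Each rich committee member has a department containing no rich firm, so some small set avoids all rich firms. By tying, it gives each member at least $4\beta^2/m$, and so it $\beta$-blocks.

Both cases contradict the choice of $u$. ∎

### A.2 Proof of Lemma 5

**Step 1: With $k$ active firms, every share is at most $4\Gamma/k$.** Let $v$ be a share vector with $k$ positive entries. We may assume $k\ge2$. Take a profile producing $v$ and delete its inactive firms. Let $b$ and $a$ be the highest and lowest remaining accuracies.

For $\ell\ge2$, consider one firm of accuracy $b$ and $\ell-1$ firms of accuracy $a$. Let $t_\ell$ be the share of the first firm, and $s_\ell=(1-t_\ell)/(\ell-1)$ the share of each other firm. Both sequences are nonincreasing by (F1).

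Lowering the $k-2$ intermediate firms to accuracy $a$ shows, by (D2) and (F2), that $t_k\ge v_1$ and $s_k\ge v_k>0$. The hypothesis gives $\ell^2t_\ell s_\ell\le\Gamma$, and hence
$$t_\ell(1-t_\ell)\le\Gamma/\ell.$$
Since $t_\ell\le t_k<1$ for $\ell\ge k$, we get $t_\ell\to0$.

If $t_k\le1/2$, then $kv_1\le kt_k\le2\Gamma$. Otherwise let $\ell\ge k$ be the last index with $t_\ell>1/2$. Then $s_\ell\ge s_{\ell+1}\ge1/(2\ell)$, so $\Gamma\ge\ell/4$. Thus $kv_1\le k\le4\Gamma$.

**Step 2: Every positive share is at least $1/(18\Gamma k)$.** Replicate a firm of accuracy $a$ until it has $L=\lceil8\Gamma k\rceil$ copies, counting the original. By (F1), the shares of the other $k-1$ firms do not rise. So the copies have positive total share, and by (D1) all are active.

Step 1 now bounds every share by $4\Gamma/L\le1/(2k)$. The copies therefore hold at least half of the market. Deleting the added copies and using (F1), we obtain $v_k\ge1/(2L)\ge1/(18\Gamma k)$.

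Together, the two steps give $v_1/v_k\le72\Gamma^2$. ∎

### A.3 Proof of Lemma 6

Since $\kappa(D)=1$, active firms always have equal shares. By (F2), a firm of maximum accuracy is active. For $0<a\le b$, write $a\sim b$ if both firms are active at the profile $(a,b)$.

**Step 1: In a profile with maximum $b$, a firm of accuracy $a>0$ is active if and only if $a\sim b$.** This is clear if $a=b$, so let $a<b$. Necessity follows from (F1).

Suppose $a\sim b$, and consider one firm of accuracy $b$ with $\ell\ge1$ firms of accuracy $a$. By (F1), the first firm has share at most $1/2$. Hence all firms are active, each with share $1/(\ell+1)$. Raising the other firms to any values in $[a,b]$ keeps the first firm active, with share at most $1/(\ell+1)$. Since active firms have equal shares, all firms remain active.

Now take any profile with maximum $b$. If a firm of accuracy $a$ were inactive, all firms below it would be inactive by (F2). Deleting those lower firms changes no share and leaves a profile within $[a,b]$. This contradicts the preceding paragraph.

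**Step 2: For $a\le b\le c$, we have $a\sim c$ if and only if $a\sim b$ and $b\sim c$.** If $a\sim c$, then all firms are active at $(a,b,c)$ by Step 1 and (F2). Fact (F1) gives both relations.

Conversely, $a\sim b$ gives each firm $1/3$ at $(a,b,b)$. Raise the last accuracy to $c$. The middle firm stays active because $b\sim c$, and its share is at most $1/3$ by (D2). So all three firms are active, and $a\sim c$.

By Step 2, the symmetric extension of $\sim$ is an equivalence relation whose classes are intervals. By Step 1, $D$ is graded fully rational with these classes as grades. ∎

## B Omitted Proofs in Section 4

We use the following result.

**Fact** ([9], Theorem 3.5 in the arXiv version). *Let $\nu:2^N\to\mathbb R_{\ge0}$ satisfy $\nu(\emptyset)=0$ and $\nu(S)+\nu(T)\le\nu(S\cup T)$ for disjoint $S,T$. Then there is $z\in\mathbb R_{\ge0}^N$ with $\sum_{i\in N}z_i\le\sqrt n\,\nu(N)$ and $\sum_{i\in S}z_i\ge\nu(S)$ for all $S$.*

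*Proof of Theorem 3.* **Step 1: A superadditive game.** Call $g(P_i(x_i))$ the *weight* of firm $i$. Put $a_i=g(P_i(\mathbf 0))$, $b_i=g(P_i(\mathbf 1))$ and $A=\sum_ia_i$. By continuity, every weight vector in $\prod_i[a_i,b_i]$ is realized by some exchange. Define
$$F(S)=\sum_{i\in S}g(P_i(\mathbf 1_S)),\qquad \nu(S)=\frac{F(S)}{F(S)+F(N\setminus S)},$$
with $\nu(S)=0$ when $F(S)=0$.

Monotonicity makes $F$ superadditive. Let $S,T,R$ partition $N$. If $F(S)+F(T)>0$, then
$$\nu(S)+\nu(T)\le\frac{F(S)+F(T)}{F(S)+F(T)+F(R)}\le\nu(S\cup T).$$
Otherwise $\nu(S)+\nu(T)=0$. So $\nu$ is superadditive, and the Fact supplies a vector $z$ with $\sum_iz_i\le\sqrt n$.

We evaluate deviations against full exchange among the outsiders. If the total weight is then positive, the deviating set $S$ has total share at most $\nu(S)$. Therefore:
$$\text{every deviation with positive total weight gives some member }i\text{ at most }z_i.\tag{4}$$

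**Step 2: The stable exchange.** Let $\beta=\sqrt n+1$.

*Case I: $A>0$.* Give firm $i$ the weight $\min\{b_i,a_i+Az_i\}$. The total is at most $\beta A$, so $\beta u_i\ge\min\{b_i/A,z_i\}$. Under any deviation the total weight is at least $A$, so member $i$ receives at most $b_i/A$. The member supplied by (4) therefore receives at most $\beta u_i$.

For the remaining cases, let $N_+=\{i:b_i>0\}$.

*Case II: $A=0$ and $F(N_+)=0$.* The null exchange gives each firm $1/n$. To exceed this share, every member of a deviating set $S$ needs positive weight. That requires $S\subseteq N_+$ and $F(S)>0$, which is impossible.

*Case III: $A=0$ and $F(N_+)>0$.* Give each $i\in N_+$ the weight $\varepsilon(z_i+1/n)$, where $\varepsilon>0$ is small enough for these weights to be feasible. The total is at most $\varepsilon\beta$, so $\beta u_i\ge z_i+1/n$ on $N_+$.

If a deviation has positive total weight, the member supplied by (4) either lies in $N_+$ and receives at most $\beta u_i$, or lies outside $N_+$ and receives zero. If the total weight is zero, then $F(N\setminus S)=0$, so $S$ meets $N_+$. A member in $N_+$ then receives $1/n\le\beta u_i$.

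**Step 3: The lower bound.** Let $q$ be prime with $n_0=q^2+q+1\le n$. Use the predictors (2) with $B=1$, where $\mathcal F$ consists of the lines of a projective plane of order $q$ on $n_0$ of the firms.

For any exchange, averaging gives a line $S$ of total share at most $(q+1)/n_0$. If $\beta<n_0/(q+1)$, choose numbers $s_i>\beta u_i$ for $i\in S$ that sum to one. By Lemma 1, the line can adopt the accuracies $g^{-1}(s_i\,g(1))$. Its members then receive the shares $s_i$, so it $\beta$-blocks.

Finally, $n_0/(q+1)=q+1/(q+1)>\sqrt{n_0}-1/2$. By the prime number theorem, $q$ can be chosen with $n_0=(1-o(1))n$. ∎

## C Omitted Proofs in Section 5

*Proof of Theorem 4.* **Upper bound.** There are at most $2^{\lceil n/\beta\rceil}$ peeling paths, and each takes $O(n^2)$ queries.

Call a deviation *viable* if all its members are active against full exchange among the outsiders. Only viable deviations can block. If there are none, every exchange is a core. Otherwise choose a viable deviation, by a set $S^*$, whose active set $W^*$ is smallest. Let $t^*$ be its top accuracy.

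Every viable deviating set $S$ meets $W(T)$, for every candidate $T$. Indeed, suppose $S$ avoids $W(T)$. Then the members of $T$ reach at least $\mu(T)$ as outsiders, while each $j\in S$ reaches at most $f_j(N\setminus T)<\mu(T)$. This contradicts viability.

A firm in $S\cap W(T)$ has share $1/|W(T)|$ under $x^T$, and at most $1/|W^*|$ after deviating. It therefore suffices to show that the algorithm meets a candidate with $|W(T)|\le\beta|W^*|$.

Let $R$ be the union of the blocks that meet $W^*$, so $|R|\le\beta|W^*|$. Let $T$ be the last set containing $S^*$ on the peeling path from $R$. The next firm removed is some $i\in S^*$, so $\mu(T)=f_i(T)\ge t^*$. Every $P_j(\mathbf 0)$ is at most $t^*$, and for $j\notin T$,
$$f_j(N\setminus T)\le f_j(N\setminus S^*)\le t^*\le\mu(T).$$
Thus $T$ is a candidate. Equality throughout forces $j\in W^*$, so $W(T)\subseteq T\cup W^*\subseteq R$.

**Lower bound.** We use a standard hidden-set argument. The claim is trivial for $k\le1$, so let $k\ge2$. Choose a uniformly random $k$-set $K$. Let $\mathcal F_K$ consist of all supersets of $K$ and all majorities that meet $K$. This family is intersecting and closed under supersets, and it contains one set from each complementary pair. Use the predictors (2) with $B=1$.

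Let $W$ be the active set of a $\beta$-core. Then $W\in\mathcal F_K$, since otherwise $N\setminus W$ would $\beta$-block by tying. Also $|W|\le\beta k<n/2$, since otherwise $K$ would $\beta$-block by tying. Hence $W$ is a minority containing $K$.

Let $\mathcal F_0$ be the family of all majorities. For either family, the answer to a query $P_i(x_i)$ is determined by which of the sets $\{i\}\cup\{j:x_{ij}\ge t\}$, for $t\in[0,1]$, belong to the family. There are at most $n$ such sets. The two families disagree on a set $S$ only if $K$ lies inside the smaller of $S$ and $N\setminus S$. This has probability at most $2^{-k}$.

Fix the random bits of an algorithm making at most $Q$ queries, and run it on the predictors built from $\mathcal F_0$. Except with probability at most $nQ2^{-k}$, its run on $\mathcal F_K$ is identical. The output of the $\mathcal F_0$ run is a minority containing $K$ with probability at most $2^{-k}$. Averaging over the random bits gives $1/2\le(nQ+1)2^{-k}$, which is the claimed bound. ∎
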